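# Cross-sensitivity and the antibiotic anticommons: when Bertrand competition supplies less than monopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon Bertrand competition between two antibiotics that are perfect substitutes, with linear demand, when the use of each drug undoes the resistance selected by the other. Let $\lambda$ be the ratio of the minimal speed of this recovery to the discount rate. If $\lambda>1$ and resistance moves in steps that are small relative to drug quality, every pure-strategy Markov perfect equilibrium ends in a drug cycle on which the firms sell less than a single owner of both drugs would. The threshold is sharp. If $\lambda>5/2$ and no firm matches a price at which it would rather not sell, sales in every such equilibrium are below the monopoly level at every state. For linear resistance an equilibrium of this kind exists, and in it the incumbent gains from entry. With $N$ drugs, linear resistance and patient firms, there is an equilibrium whose long-run use approaches $1/(N+1)$ of the level under marginal-cost pricing.

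## 1. Introduction

Economists usually treat antibiotic effectiveness as a commons in the sense of Hardin (1968). Competing sellers ignore the damage they do to each other's drugs, so they sell too much. Broader patents would limit that damage, but at the cost of monopoly prices (Laxminarayan, 2002).

Biology offers another remedy. Under cross-sensitivity, bacteria that become resistant to one drug become more vulnerable to another, so cycling the two may preserve both (Imamovic and Sommer, 2013; Baym et al., 2016). It is natural to hope that competing suppliers of such drugs would deliver lasting effectiveness together with low prices.

Work on strategic interaction has concentrated on own- and cross-resistance. Eswaran and Gallini (2018) show that competition between drugs can slow resistance. Jia and Ma (2026) find that an incumbent may restrict sales to deter a Cournot entrant. Our starting point is the two-period model of Mazzoleni and Virk (2025), where Bertrand competition leaves the incumbent nothing after entry and leads it to deter by conserving. They call for an analysis of cross-sensitivity and post-entry competition, and of their implications for policy.

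We keep their demand system, let competition continue indefinitely, and assume that each drug reverses the resistance selected by the other. The parameter $\lambda$ compares the speed of this reversal with the discount rate. We prove two main results on pure-strategy Markov perfect equilibria, allowing resistance to be nonlinear and asymmetric.

First, if $\lambda>1$ and resistance moves in small steps, long-run use in every equilibrium is below that of a monopolist owning both drugs (Theorem 1). The conclusion can fail for any $\lambda<1$. Second, if $\lambda>5/2$, then in every *cautious* equilibrium, defined below, the rival's price never constrains the seller (Theorem 2). For linear resistance we construct such an equilibrium and show that the incumbent never distorts its output to deter entry. We also construct, for patient firms and linear resistance, an $N$-drug equilibrium whose limiting use falls as $N$ grows (Theorem 3).

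The mechanism is that a firm can keep selling only if its rival sells too. Drugs that are substitutes for each patient are therefore complements over time, and their markups stack as in Cournot's (1838) complementary monopoly, the model behind the anticommons of Buchanan and Yoon (2000). The difficulty is that either firm can take the whole market at any moment by undercutting. The idea that a seller may gain by letting its rival sell first is familiar from Dudey (1992), where sales exhaust capacity. Our state moves with each sale as in Cabral and Riordan (1994), where a sale instead strengthens the seller. Chen and Riordan (2008) obtain price-increasing competition from product differentiation, relative to a single-product monopolist. Our products are perfect substitutes, and our benchmark owns both.

Section 2 contains the model and results. Section 3 discusses policy and the limits of the analysis.

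## 2. Price competition under bacterial cross-sensitivity

An incumbent (firm 1) and an entrant (firm 2) compete in continuous time and discount at rate $r>0$. The state of the bacterial population is $k\in\{0,\dots,K\}$, with $K\ge1$. Given sales rates $z_1,z_2$ and common marginal cost $c$, inverse demand is
$$p_i-c=q_i(k)-\beta(z_1+z_2).$$
We call $q_i(k)$ the *quality* of drug $i$, and $s_i=\max\{0,q_i(k)+c-p_i\}$ its *offer*. The higher offer $\sigma$ takes the market and sells at rate $\sigma/\beta$. Prices below cost are allowed. Ties go to one firm under an arbitrary state-dependent rule. Sales come in orders of $h$ doses, which arrive at Poisson rate $\sigma/(\beta h)$.

**Assumption 1.** An order of drug 1 moves the state from $k$ to $k-1$, and an order of drug 2 moves it to $k+1$. Drug 1 cannot be sold at $0$ and drug 2 cannot be sold at $K$, so $s_1(0)=s_2(K)=0$. Elsewhere qualities are positive.

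Resistance is thus reversible. Section 2.7 drops this assumption.

**Assumption 2.** There is $\gamma>0$ such that, for $0<k<K$,
$$q_1(k+1)-q_1(k)\ge\gamma h,\qquad q_2(k-1)-q_2(k)\ge\gamma h .$$

Each dose of one drug improves the other by at least $\gamma$. Define
$$\lambda=\frac{\gamma}{\beta r},\qquad \varepsilon=\beta rh,\qquad \rho(\sigma)=\frac{\sigma}{\sigma+\varepsilon}.$$
Then $\gamma h=\lambda\varepsilon$, and $\rho(\sigma)$ is the expected discount factor until the next order. When qualities are equal and one drug is sold at cost, the other recovers at a proportional rate of at least $\gamma/\beta$. The parameter $\lambda$ compares this rate with $r$.

*Equilibrium* always means stationary Markov perfect equilibrium in pure strategies. We write $V_i(k)\ge0$ for firm $i$'s value, and set $U_i=\beta rV_i$ and $u_i=\sqrt{U_i}$.

### 2.1. Monopoly Benchmark

Let $U_M$ and $u_M$ denote the same quantities for an owner of both drugs.

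**Lemma 1.**

1. *The monopolist's offer at $k$ is $u_M(k)$, and $U_M\ge U_1+U_2$ for every equilibrium.*
2. *If $A=(q_1(n)+q_2(n-1))/2$, then $u_M\ge A/2-\varepsilon$ at $n$ and at $n-1$.*
3. *Suppose that from $k$ orders can be filled forever at quality $A$, and that every sequence of orders from $k$, with qualities $q^1,q^2,\dots$, has $\sum_{t\le T}(q^t-A)\le0$ for all $T$. Then $u_M(k)=A/2$.*

*Proof.* (1) The Bellman equation has the form $U_M=\max_\tau\tau(m-\tau)$, where $m$ is the larger of the two qualities net of user cost. The maximizer is $m/2=u_M$. The monopolist can replicate any equilibrium, which gives the inequality.

(2) Alternating the drugs from $n$ with the constant offer $\sigma=A/2$ yields
$$\frac{\sigma\left[2\sigma^2+\varepsilon(q_1(n)-\sigma)\right]}{2\sigma+\varepsilon}\ge\sigma^2-\varepsilon\sigma .$$
Hence $u_M(n)\ge\sigma-\varepsilon$. State $n-1$ is symmetric.

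(3) Let $\sigma_t$ be the optimal offers and $D_t=\prod_{l\le t}\rho(\sigma_l)$, so that $U_M=\varepsilon\sum_tD_t(q^t-\sigma_t)$. Since $D_t$ decreases, summation by parts gives $\sum_tD_t(q^t-A)\le0$. Also $\varepsilon D_t=\sigma_t(D_{t-1}-D_t)$. Therefore
$$U_M\le\sum_t(D_{t-1}-D_t)\,\sigma_t(A-\sigma_t)\le A^2/4 .$$
The constant offer $A/2$ at quality $A$ attains this bound. ∎

### 2.2. Post-Entry Bertrand Competition

We state conditions for firm 1. Those for firm 2 follow by reflecting the states. Define firm 1's benefit from a rival dose, and its quality net of user cost, by
$$b_1(k)=\frac{U_1(k+1)-U_1(k)}{\varepsilon},\qquad m_1(k)=q_1(k)-b_1(k-1).$$
If the winning offer at $k$ is $\sigma$, then
$$U_1(k)=\begin{cases}\sigma\,(m_1(k)-\sigma)&\text{if firm 1 sells,}\\ \sigma\, b_1(k)&\text{if firm 2 sells.}\end{cases}\tag{1}$$
By dynamic programming, a profile is an equilibrium exactly when neither firm gains by taking the market or by ceding it:
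$$U_1(k)\ge\tau\,(m_1(k)-\tau)\quad\text{for all }\tau\ge s_2(k),\ k\ge1,\tag{2}$$
$$U_1(k)\ge s_2(k)\,b_1(k)\quad\text{for }k<K.\tag{3}$$

**Lemma 2.** *In equilibrium some firm $i$ sells at every state, with an offer $\sigma\ge u_i$. If $\sigma>u_i$, its rival also offers $\sigma$. From every state, play eventually alternates between two adjacent states.*

*Proof.* If nobody sells at $k$, both values are zero there. A firm able to sell then has $m_i\ge q_i>0$, which violates (2).

For the seller, (1) gives $m_i=\sigma+U_i/\sigma$. Condition (2) gives $\sigma\ge m_i/2$, that is, $\sigma\ge u_i$. If the rival offers less, $\sigma$ is an interior maximizer in (2), so equality holds.

The state moves in one direction until the seller changes, which must happen by Assumption 1. It then alternates. ∎

We call the seller *constrained* if $\sigma>u_i$. An unconstrained seller would keep its price even if the rival's current offer were withdrawn.

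A *cycle* is a pair of states $\{n-1,n\}$ such that firm 1 sells at $n$, with offer $x$, and firm 2 sells at $n-1$, with offer $y$. Put
$$a_1=q_1(n),\quad a_2=q_2(n-1),\quad A=\frac{a_1+a_2}2,\quad H_1=U_1(n),\quad H_2=U_2(n-1).$$
By (1), $b_1(n-1)=H_1/(y+\varepsilon)$. Hence
$$a_1=x+\frac{H_1}{x}+\frac{H_1}{y+\varepsilon},\qquad a_2=y+\frac{H_2}{y}+\frac{H_2}{x+\varepsilon}.\tag{4}$$
Long-run sales per unit of time, $Z$, satisfy $\beta Z=2xy/(x+y)$.

The next lemma drives both main theorems. It rests on the fact that a rival cannot keep a firm out of the market indefinitely, because doing so improves that firm's drug and exhausts the rival's own.

**Lemma 3.** *Suppose that $s_2(k)\ge\tau_0>0$ in an equilibrium. For any positive $\tau_1,\tau_2,\dots$, define*
$$g_0=\frac{U_1(k)}{\tau_0},\qquad g_{j+1}=g_j\,\frac{\tau_j+\varepsilon}{\tau_{j+1}}.$$
*Then $q_1(k+j)\le\tau_j+g_j+g_{j-1}$ for some $j\in\{1,\dots,K-k\}$. In particular, if $\lambda>1$ and $k\ge1$,*
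$$q_1(k)<\tau+\frac{2U_1(k)}{\tau}\qquad\text{whenever }0<\tau\le s_2(k).\tag{5}$$

*Proof.* Suppose no such $j$ exists. We show by induction that $s_2(k+j)\ge\tau_j$ and $U_1(k+j)\le g_j\tau_j$. Both hold at $j=0$.

If they hold at $j$, then $k+j<K$, and (3) gives $b_1(k+j)\le g_j$. Thus
$$U_1(k+j+1)\le g_j(\tau_j+\varepsilon)=g_{j+1}\tau_{j+1},\qquad m_1(k+j+1)>\tau_{j+1}+g_{j+1}.$$
The inequality in (2) therefore fails at $\tau=\tau_{j+1}$, which forces $s_2(k+j+1)>\tau_{j+1}$. The induction ends with $s_2(K)>0$, a contradiction.

For (5), take $\tau_j=\tau+j\varepsilon$, so that $g_j=g_0$. By Assumption 2, $q_1(k)+j\lambda\varepsilon\le\tau+j\varepsilon+2g_0$ for some $j\ge1$. ∎

### 2.3. Long-Run Use

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\lambda>1$. For every $\eta>0$ there is $\varepsilon_0>0$, depending only on $\lambda$ and $\eta$, such that in every equilibrium, every cycle with $\varepsilon\le\varepsilon_0A$ satisfies*
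$$Z\le\left(\max\Big\{\frac1{1+\lambda},\frac5{12}\Big\}+\eta\right)\frac A\beta .$$
*Hence, for $\varepsilon/A$ small enough, long-run use is strictly below the monopolist's sales rate at either state of the cycle.*

*Proof.* The last sentence follows from Lemma 1(2), because the maximum is less than $1/2$.

All conditions are preserved when qualities, offers and $\varepsilon$ are scaled by a common factor and each $U_i$ by its square. So set $A=1$, and suppose the bound fails along a sequence with $\varepsilon\to0$.

By (4) and Lemma 2, $x\le a_1\le2$ and $H_1\le x^2$, and likewise for firm 2. Pass to a subsequence on which these quantities converge and the same firms are constrained. Let $\zeta=\lim\beta Z$. Since $\zeta>0$, the limits of $x$ and $y$ are positive. In Cases 1 and 2, symbols denote limits.

Whenever firm 1 is constrained, (5) applies at $n$ for all $\tau\le x$. Comparing it at $\tau=x$ with (4) gives
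$$x<y+\varepsilon.\tag{6}$$

*Case 1: neither firm is constrained.* Then $a_1=2x+x^2/y\ge4x-y$, and similarly $a_2\ge4y-x$. So $2\ge3(x+y)\ge6\zeta$, and $\zeta\le1/3$.

*Case 2: exactly one firm, say firm 1, is constrained.* By (6), $x\le\zeta\le y$. Put $d=1-x/\zeta\in[0,1)$. Since $x+y\ge2\zeta$,
$$a_2\ge4y-x\ge\zeta(3+5d).$$
We claim that $a_1\ge2\zeta(1-\sqrt d)$. This is immediate if $a_1\ge2x$. Otherwise (5) at $\tau=a_1/2$ gives $H_1\ge a_1^2/8$. Then (4) gives
$$a_1=x+\frac{2H_1}{\zeta}\ge x+\frac{a_1^2}{4\zeta},$$
which rearranges to $(a_1/(2\zeta)-1)^2\le d$ and proves the claim. Adding the two bounds,
$$2\ge\zeta\,(5+5d-2\sqrt d)\ge\tfrac{24}5\zeta .$$
So $\zeta\le5/12$.

*Case 3: both firms are constrained.* Now $|x-y|<\varepsilon$, so $x,y\to\zeta$. Along a further subsequence, $(x-y)/\varepsilon\to\delta\in[-1,1]$. Let $G_i=\lim H_i/\zeta^2\le1$. Then (4) gives $1=\zeta(1+G_1+G_2)$.

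We claim that $\mu:=\delta+2G_1(1-\delta)\ge\lambda$. Suppose not, and fix an integer $L$ with $L(\lambda-\mu)>2$. Apply Lemma 3 at $n$ with
$$\tau_j=x+j(x-y)\quad(j\le L),\qquad \tau_j=\tau_L+(j-L)\varepsilon\quad(j>L).$$
These numbers are positive for small $\varepsilon$. Setting $\tau_{-1}=y$ and $g_{-1}=H_1/(y+\varepsilon)$ extends the recursion for $g_j$. Let $T_j=\tau_j+g_j+g_{j-1}$, so that $T_0=a_1$ by (4). We have
$$g_j-g_{j-1}=\frac{g_{j-1}}{\tau_j}\,(\varepsilon-\tau_j+\tau_{j-1}).$$
This equals $G_1(1-\delta)\varepsilon+o(\varepsilon)$ for $0\le j\le L$, and zero afterwards. Consequently $T_j-T_{j-1}$ equals $\mu\varepsilon+o(\varepsilon)$ for $1\le j\le L$, is at most $3\varepsilon+o(\varepsilon)$ for $j=L+1$, and is exactly $\varepsilon$ for $j>L+1$.

By the choice of $L$, for small $\varepsilon$ we get $T_j<a_1+j\lambda\varepsilon\le q_1(n+j)$ for all $1\le j\le K-n$. This contradicts Lemma 3 and proves the claim.

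The claim and its counterpart for firm 2 read
$$(2G_1-1)(1-\delta)\ge\lambda-1,\qquad(2G_2-1)(1+\delta)\ge\lambda-1.$$
Thus $|\delta|<1$ and $G_1+G_2\ge1+(\lambda-1)/(1-\delta^2)\ge\lambda$. So $\zeta\le1/(1+\lambda)$.

Each case contradicts the choice of the sequence. ∎

The condition $\lambda>1$ cannot be replaced by a lower threshold.

**Proposition 1.** *Let $1/2<\lambda<2$ and $A>0$, and let ties go to the better drug. For arbitrarily small values of $\varepsilon$ there are qualities satisfying Assumptions 1 and 2, and an equilibrium with a single cycle, of average quality $A$, on which $Z=A/((1+\lambda)\beta)$. On that cycle the monopolist sells $A/(2\beta)$.*

*Proof.* Put $\sigma=A/(1+\lambda)$. For an integer $J\ge1$, let $\rho\in(0,1)$ solve $\rho^J(1+\rho)=\lambda$, and set $\varepsilon=\sigma(1-\rho)/\rho$. Then $\varepsilon\to0$ as $J\to\infty$. Let $K=2J+1$, write $l=k-J-1$, and define
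$$q_1(k)=A+\operatorname{sgn}(l)\,\lambda\sigma\,(\rho^{-|l|}-1),\qquad q_2(k)=q_1(K-k).$$
Successive qualities differ by at least $\lambda\varepsilon$. The lowest is $\sigma(2\lambda-\rho)>0$.

Let each firm offer $\sigma$ whenever it can sell, so that firm 1 sells exactly when $l\ge0$. The values $U_1(k)=\sigma^2\rho^{K-k}$ satisfy
$$b_1(k)=\frac{U_1(k)}\sigma,\qquad \sigma+\frac{U_1(k)}\sigma+b_1(k-1)=\sigma+\lambda\sigma\rho^{-l}.$$
The last expression equals $q_1(k)$ for $l\ge0$. It is at least $q_1(k)$ for $l<0$, since $\rho^l+\rho^{-l}\ge2$. This verifies (1) and (3), and gives $m_1\le\sigma+U_1/\sigma$. Condition (2) follows because $U_1\le\sigma^2$, with equality at $K$.

Finally, $q_1(k)+q_2(k-1)=2A$ for all $k\ge1$. Each step away from the cycle $\{J,J+1\}$ has quality below $A$, and the step back exactly offsets the shortfall. So Lemma 1(3) applies. ∎

For $\lambda<1$ these firms sell more than the monopolist. The examples also cover $\lambda\le1/2$, because Assumption 2 survives a reduction in $\gamma$. For $1<\lambda\le7/5$ they attain the constant in Theorem 1.

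### 2.4. The Disappearance of Price Competition

Following the idea of Bergemann and Välimäki (1996), call an equilibrium *cautious* if a firm that loses a tie at an offer $\sigma>0$ would be at least as well off winning it: $\sigma(m_i-\sigma)\ge U_i$. In static Bertrand competition this is the usual convention that the losing firm does not set a binding price below its cost.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\lambda>5/2$ and any $h>0$. In every cautious equilibrium the seller is unconstrained at every state, and sells strictly less there than the monopolist would. Every cycle has $Z\le(A+\varepsilon)/(3\beta)$.*

*Proof.* Let $C$ be the set of states at which firm 1 sells or the seller is constrained. On $C$, conditions (1) and (2) together with caution give $U_1=s_1(m_1-s_1)$ and $s_1\ge m_1/2$. Hence
$$s_1>0,\qquad s_1\ge u_1,\qquad m_1\ge2u_1\qquad\text{on }C.\tag{7}$$
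In particular $0\notin C$. Write $w=\max\{u_1,u_2\}$, and consider the property
$$k\in C,\qquad u_1(k)>0,\qquad q_1(k)<2u_1(k)+\frac{U_1(k)}{w(k)}-\frac{3\varepsilon}2.\tag{8}$$
We show that a constrained state satisfies (8), up to relabeling, and that (8) passes from $k$ to $k-1$. This contradicts $0\notin C$.

*Step 1.* Suppose the seller at $k$ is constrained. Relabel the firms so that $u:=u_1(k)\ge u_2(k)$. By Lemma 2 and (7), $s_2(k)=s_1(k)\ge u$. Applying (5) with small $\tau$ shows that $u>0$.

Use Lemma 3 with $\tau_j=u+j\varepsilon/2$. Then $g_j\le\tau_j$ by induction, since $g_0=\tau_0$ and $\tau_j(\tau_j+\varepsilon)\le\tau_{j+1}^2$. So for some $j\ge1$,
$$q_1(k)+j\lambda\varepsilon\le3u+(3j-1)\varepsilon/2 .$$
As $\lambda>5/2$, this gives $q_1(k)<3u-3\varepsilon/2$, which is (8).

*Step 2.* Assume (8) at $k$. Write $u=u_1(k)$, $w=w(k)$ and $b=b_1(k-1)$. By (7),
$$b=q_1(k)-m_1(k)<\frac{u^2}w-\frac{3\varepsilon}2.\tag{9}$$
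Condition (3) for firm 2, with $s_1(k)\ge u$, gives $U_2(k-1)\le w^2(1+\varepsilon/u)$. Hence
$$u_2(k-1)\le\bar w:=w\Big(1+\frac\varepsilon{2u}\Big).\tag{10}$$

If firm 1 sells at $k-1$, then $k-1\in C$. If firm 2 sells there with offer $y$, then $b=u^2/(y+\varepsilon)>0$. By (9) and the inequality $1/(1-z)\ge1+z$ on $(0,1)$,
$$y>w+\frac{3\varepsilon w^2}{2u^2}-\varepsilon\ge\bar w .$$
By (10), firm 2 is constrained, so again $k-1\in C$. In particular $k-1\ge1$.

Let $u'=u_1(k-1)$. From (9),
$$u'^2=u^2-\varepsilon b>u^2-\varepsilon u+\tfrac32\varepsilon^2 .$$
Therefore $u'>0$ and $u'>u-\varepsilon/2$. Moreover,
$$\frac{u'^2}{\bar w}\ge\frac{u^2}w\cdot\frac{1-\varepsilon/u}{1+\varepsilon/(2u)}\ge\frac{u^2}w\Big(1-\frac{3\varepsilon}{2u}\Big)\ge\frac{u^2}w-\frac{3\varepsilon}2 .$$
By (10), $u'^2/w(k-1)\ge\min\{u',u'^2/\bar w\}\ge u^2/w-3\varepsilon/2$. So in passing from $k$ to $k-1$, the right side of the last inequality in (8) falls by at most $5\varepsilon/2$. The left side falls by at least $\lambda\varepsilon$. Thus (8) holds at $k-1$.

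*Step 3.* Every seller is therefore unconstrained. Each firm has a positive value where it sells, and each eventually sells, so both values are positive everywhere. Lemma 1 gives $\sigma=u_i<\sqrt{U_1+U_2}\le u_M$.

On a cycle, (4) gives $a_1=2x+x^2/(y+\varepsilon)\ge4x-y-\varepsilon$, and symmetrically for $a_2$. Hence $\beta Z\le(x+y)/2\le(A+\varepsilon)/3$. ∎

### 2.5. Equilibrium Characterization and the Entry Decision

The *linear model* has $K=2J+1$ and
$$q_1(k)=A+\gamma h(k-J-1),\qquad q_2(k)=q_1(K-k),\qquad A>\gamma hJ.$$
In the notation of Mazzoleni and Virk (2025), own-resistance is $\theta=\gamma$ and cross-resistance is $\phi=-\gamma$.

We add their entry stage. The incumbent's early sales determine $k$ and earn an arbitrary profit $\Pi(k)$, valued at the entry date. The rival enters if $V_2(k)$ exceeds its entry cost $R$. Without entry, the incumbent's continuation value is its stand-alone monopoly value $V_S(k)$.

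**Proposition 2.** *In the linear model with $\lambda>5/2$ there is a cautious equilibrium in which the better drug is always sold, and:*

1. *long-run use satisfies $A/3\le\beta Z\le(A+\varepsilon)/3$;*
2. *$V_2$ is strictly decreasing in $k$, so conservation lowers the entrant's profit;*
3. *$V_1(k)>V_S(k)$ for all $k$. If an optimal choice of the unthreatened incumbent would attract entry, every optimal choice of the threatened incumbent accommodates it.*

*Proof.* Let $\sigma_0>0$ solve $A=2\sigma_0+\sigma_0^2/(\sigma_0+\varepsilon)$, and let $\sigma_{j+1}>0$ solve
$$\sigma_{j+1}^2+2\varepsilon\sigma_{j+1}=\sigma_j^2+\varepsilon\big(A+(j+1)\lambda\varepsilon\big).$$
For $0\le j\le J$, firm 1 offers $\sigma_j$ at $J+1+j$ and firm 2 offers $\sigma_j$ at $J-j$. All other offers are zero. Put $F_{-1}=\sigma_0^2$ and $F_j=\rho(\sigma_j)F_{j-1}$. Then (1) is solved by $U_1(J+1+j)=\sigma_j^2$ and $U_1(J-j)=F_j$.

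Condition (3) and caution are immediate, and $m_1=2u_1$ where firm 1 sells. For (2) it suffices to show $m_1\le2u_1$ at the states $J-j$ with $0\le j<J$. With $B_j=F_j/(\sigma_{j+1}+\varepsilon)=b_1(J-j-1)$, this reads
$$A-(j+1)\lambda\varepsilon\le2\sqrt{F_j}+B_j.\tag{11}$$
Equality holds at $j=-1$. We show that the right side falls by at most $\lambda\varepsilon$ per step.

Let $\Delta_j=\sigma_{j+1}-\sigma_j$ and $d_j=A+j\lambda\varepsilon-2\sigma_j$. Then $\sigma_0-\varepsilon\le d_0\le\sigma_0$, and
$$\Delta_j(2\sigma_j+2\varepsilon+\Delta_j)=\varepsilon(d_j+\lambda\varepsilon).\tag{12}$$
If $d_j\ge\sigma_j-\varepsilon$, then (12) gives $\Delta_j\ge\varepsilon/2$, and so $d_{j+1}=(\sigma_{j+1}^2-\sigma_j^2)/\varepsilon\ge\sigma_{j+1}-\varepsilon/4$. By induction, $\Delta_j\ge\varepsilon/2$ for all $j$. Hence $j\varepsilon\le2(\sigma_j-\sigma_0)$, and
$$d_j+\lambda\varepsilon\le\sigma_0+(2\lambda-2)(\sigma_j+\varepsilon-\sigma_0).$$
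With $t=\sigma_0/(\sigma_j+\varepsilon)<1$, (12) now gives $\Delta_j/\varepsilon\le t/2+(\lambda-1)(1-t)$. Therefore
$$B_{j-1}-B_j=\frac{F_{j-1}(\Delta_j+\varepsilon)}{(\sigma_j+\varepsilon)(\sigma_{j+1}+\varepsilon)}\le t^2(\Delta_j+\varepsilon)\le\Big[\frac{3t}2+(\lambda-1)(1-t)\Big]\varepsilon\le(\lambda-1)\varepsilon .$$
Also $2\sqrt{F_{j-1}}-2\sqrt{F_j}\le\varepsilon\sqrt{F_{j-1}}/\sigma_j\le\varepsilon$. This proves (11).

Part 1 follows from $\beta Z=\sigma_0$ and the definition of $\sigma_0$. Part 2 holds because $U_1$ is strictly increasing and $U_2(k)=U_1(K-k)$.

For part 3, the inequality $m_1\le2u_1$ is equivalent to
$$U_1(k)\ge\max_{\tau\ge0}\rho(\tau)\big[\varepsilon(q_1(k)-\tau)+U_1(k-1)\big].$$
The function $\beta rV_S$ satisfies this recursion with equality and with a positive maximizer. Since $V_1(0)>0=V_S(0)$, induction gives $V_1>V_S$. Finally, suppose $k^*$ maximizes $\Pi+V_S$ and attracts entry. Any deterring $k$ earns
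$$\Pi(k)+V_S(k)\le\Pi(k^*)+V_S(k^*)<\Pi(k^*)+V_1(k^*).\qquad∎$$

As $h\to0$, the long-run markup tends to $2A/3$, against $A/2$ under monopoly. This is the combined markup of two Cournot monopolists selling perfect complements.

### 2.6. Many Drugs

Now let $N\ge2$ firms own one drug each, with initial qualities $q_i=A-(i-1)\gamma h$, where $A>0$. An order of drug $i$ lowers $q_i$ by $(N-1)\gamma h$ and raises every other quality by $\gamma h$. A drug can be sold only while its quality is positive. Qualities lie on a grid, are bounded below and have a constant sum, so the state space is finite.

**Theorem 3.** *Fix $N,A,\beta,\gamma$ and $h$. For all sufficiently small $r$ there is a cautious equilibrium in which the best drug is always sold, by an unconstrained seller. From every state, play reaches a rotation through all $N$ drugs. As $r\to0$, long-run use tends to $A/((N+1)\beta)$. An owner of all the drugs would sell $A/(2\beta)$ on this rotation.*

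*Proof.* Label the successive orders of drug $i$ by $i-1,\ i-1+N,\ i-1+2N,\dots$. After $t$ orders in total, $q_i=A+\gamma h(t-\ell_i)$, where $\ell_i$ is the first unused label of drug $i$. Selling the best drug means using the smallest unused label. That label is at most $t$, so the sale is feasible. Under this rule the used labels eventually form an initial segment of the nonnegative integers, and the drugs then rotate at quality $A$.

Let non-sellers offer zero. On the rotation, let the seller's offer $\sigma$ solve
$$A=\sigma+\sigma\big(1+\rho(\sigma)+\dots+\rho(\sigma)^{N-1}\big).$$
Its value satisfies $U=\rho\,[\varepsilon(A-\sigma)+\rho^{N-1}U]$, so $U=\sigma^2$ and it is unconstrained. At other states, define the unconstrained offer backwards along the path by $\sigma^2+2\varepsilon\sigma=U'+\varepsilon q$, where $U'$ is the seller's value at the next state.

As $r\to0$, every winning offer and every $u_i$ tends to $\sigma^*=A/(N+1)$. Along a prescribed step from $\omega$ to $\omega'$, the quantity $(U_i(\omega)-U_i(\omega'))/\varepsilon$ tends to $q_i(\omega)-2\sigma^*$ if firm $i$ sells, and to $-\sigma^*$ otherwise.

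Consider a non-seller $j$ that is able to sell. Its label is preceded by $M\ge1$ unused labels, all belonging to other firms. Prescribed play fills those $M$ orders and then fills $j$'s order at quality $q_j+M\gamma h$. If $j$ sells first, prescribed play fills the same $M$ orders and reaches the same state. Summing along the two paths shows that $j$'s user cost tends to $q_j+M\gamma h-2\sigma^*$. Therefore
$$m_j\to2\sigma^*-M\gamma h<2\sigma^*.$$
There are finitely many states, so $m_j<2u_j$ at all of them for small $r$, and no non-seller gains from taking the market.

For the monopoly claim, Lemma 1(3) and its proof hold for any number of drugs. Its hypothesis is met on the rotation because $T$ distinct labels sum to at least $0+\dots+(T-1)$. ∎

### 2.7. Partial Cross-Sensitivity

For patient duopolists, underuse does not require reversibility. Replace Assumptions 1 and 2 as follows. The state $\omega\in\{0,\dots,n\}^2$ counts the orders of each drug. Drug $i$ can be sold while $\omega_i<n$, with quality $q_i(\omega)>0$. Writing $e_j$ for the unit vectors, assume only that $q_i(\omega+e_j)>q_i(\omega)$ for $j\ne i$ whenever both drugs can be sold.

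**Proposition 3.** *Fix $n,h,\beta$ and the qualities. For all sufficiently small $r$ an equilibrium exists, and in every equilibrium all sellers are unconstrained. Wherever both drugs can be sold, sales are strictly below the monopolist's.*

*Proof.* As in Lemma 2, every nonterminal state has a seller. Take any sequence of equilibria with $r\to0$. Values are bounded, so along a subsequence $V_i\to v_i$ and the seller at each state is fixed. We prove by backward induction that the seller is eventually unconstrained and that
$$v_i(\omega)\ge hq_i(\omega)+v_i(\omega+e_i),\qquad v_i(\omega)\le v_i(\omega+e_j),\tag{13}$$
each whenever the move shown is feasible.

If both drugs can be sold at $\omega$, then (13) at its successors gives
$$v_i(\omega+e_j)\ge hq_i(\omega+e_j)+v_i(\omega+e_i+e_j)>hq_i(\omega)+v_i(\omega+e_i).\tag{14}$$
For small $r$, a seller whose offer is matched would therefore gain by withdrawing. So the seller is unconstrained, as it also is when only one drug can be sold.

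The value of an unconstrained seller $i$ is $\max_\tau\rho(\tau)[h(q_i-\tau)+V_i(\omega+e_i)]$. This tends to $hq_i(\omega)+v_i(\omega+e_i)>0$, which requires $\rho(\sigma)\to1$. Hence its rival has $v_j(\omega)=v_j(\omega+e_i)$. These two equalities and (14) give (13) at $\omega$. Since the sequence was arbitrary, all sellers are unconstrained for small $r$. The comparison with monopoly follows as in Step 3 of Theorem 2.

For existence, assign any feasible seller to each nonterminal state, let it price without constraint, and let its rival offer zero. The same induction gives (14). Thus the non-seller has $m_j<0$ for small $r$ and does not undercut. ∎

## 3. Conclusions

Mazzoleni and Virk (2025) find that the prospect of Bertrand competition makes an incumbent conserve in order to exclude a rival. Under reversible and sufficiently rapid cross-sensitivity, Bertrand competition itself holds use below the monopoly level. In the equilibrium of Proposition 2 the incumbent also prefers entry to exclusion.

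In these circumstances broader ownership need not reduce access. On the cycle of Proposition 2, as $h\to0$, a merger raises use by one half. In units of $A^2/\beta$, it raises flow profit from $2/9$ to $1/4$ and consumer surplus from $1/18$ to $1/8$. A merger or patent-pool review based on therapeutic substitutability would thus predict the wrong sign for the price change.

The analysis has limits. Demand is linear, the number of infections is fixed, and mixed or history-dependent strategies are not covered. Theorems 1 and 2 apply to all equilibria of the stated kind, but we have proved existence only for the specifications of Propositions 1–3 and Theorem 3. With more than two drugs we exhibit one equilibrium and do not exclude others. Finally, the patience required in Theorem 3 and Proposition 3 may depend on the step size, unlike the thresholds $1$ and $5/2$.
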